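# Confident Against Every Model: Agnostic Bounds on Password Guessing Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—A guessing curve reports the fraction of passwords that one cracking model recovers in $B$ guesses. Confident Monte Carlo [1] surrounds this curve with rigorous confidence bounds. Those bounds say nothing about an attacker who trains the model differently, and such an attacker may need exponentially fewer guesses. We show how to bound the curves of all models in a family at once, in polynomial time, using samples from an arbitrary password distribution.**

**We train a single attack that, given $\Gamma B$ guesses, cracks as many passwords as the best model in the family cracks in $B$ guesses, up to an additive $\epsilon$ and for every $B$. First, for product models and Weir-style PCFGs, $\Gamma$ is polynomial in the model size for each fixed $\epsilon$. Second, for Markov models with polynomially many states on passwords of length $n$, we obtain $\Gamma=\exp(n^{1/2+\gamma})$ for any fixed $\gamma>0$. Testing this one attack therefore gives confidence bounds for the whole family at exponentially large budgets. Third, the method learns confidence sets in $\mathbb R^n$ whose volume is within a polynomial factor of the best Euclidean ball. The best previous factor known to us is $\exp(\tilde O(\sqrt n))$.**

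***Index Terms*—Guessing Curves, Agnostic Learning, Calibration, Minimum Volume Sets**

## 1. Introduction

A defender who wants to evaluate a password policy usually trains a cracking model $M$ and estimates $\lambda_{M,B}$, the probability that a user's password is among its first $B$ guesses. The Monte Carlo method of Dell'Amico and Filippone [2] makes this feasible for very large $B$. Liu, Blocki and Bai [1] added rigorous upper and lower confidence bounds.

The attacker, however, need not use $M$. Ur et al. [4] found that measured strength depends heavily on which cracking method is used and how it is configured. A small upper bound on $\lambda_{M,B}$ may only mean that the defender chose the wrong parameters. Blocki and Liu [3] avoid this problem by bounding an attacker who knows the password distribution. But no such bound can be informative once $B$ is well above the square of the sample size.

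Between these two quantities lies

$$\sup_{M\in\mathcal F}\lambda_{M,B},$$

where $\mathcal F$ is a family such as all 4-gram models or all PCFGs of a given size. It covers every choice of training data, smoothing and tuning within the family. Polynomially many samples determine it, so the difficulty is computational. One must decide which users to target and which to abandon, while counting guesses in an exponentially small part of the password space. Maximum likelihood training does not solve this problem.

We bound the supremum without searching for the best model. We train an attack outside $\mathcal F$ and prove that no member of $\mathcal F$ can do much better.

### 1.1. Contributions

First, we prove that a single model $Q$ can be trained to nearly dominate every product model. For any password distribution and every product model $M$,

$$Q(x)\ \ge\ e^{-O(1/\epsilon)}\,p^M(x)$$

for all but an $\epsilon$ fraction of users (Theorem 2). Training takes fully polynomial time, and the factor depends on neither the password length nor the alphabet. For models with memory we obtain the factor $e^{-O(\sqrt{n/\epsilon})}$ (Theorem 1).

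Second, we pass from probabilities to guessing curves. If $\lambda^Q_B$ is the success rate of our attack with budget $B$, then

$$\lambda_{M,B}\ \le\ \lambda^Q_{\Gamma B}+\epsilon\qquad\text{for all } M\in\mathcal F\text{ and all }B.$$

For fixed $\epsilon$, the factor $\Gamma$ is polynomial for product models and PCFGs, even when the attacker's dictionaries are unknown (Theorem 4). It is $\exp(n^{1/2+\gamma})$ for Markov models of polynomial size (Theorem 5). This yields an upper confidence curve for all of $\mathcal F$ that an explicit attack matches up to the factor $\Gamma$ (Corollary 6).

Third, we apply the method to minimum volume confidence sets (Corollary 8).

The results are asymptotic. Our constants are far too large for the parameters used in [1], and we report no experiments.

### 1.2. Related Work

**Password Strength Estimation.** The methods of [1], [2] evaluate a single given model, such as a PCFG [5] or a Markov model [6]. So does deterministic approximate path counting [7]. Raising probabilities to a power, or tempering, has been connected with guessing since Arıkan [8] and is used for key rank estimation in [9]. Theorem 3 is a finite form of this classical connection.

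**Universal Guessing.** Merhav and Cohen [10] give guessing strategies that are asymptotically optimal for finite-state sources and need no training data. There the source is fixed and the string grows. Our models have more parameters than a password has symbols, and every password is the first guess of some model, so training data are indispensable.

**Minimum Volume Sets.** Choosing the best $B$ guesses is a minimum volume set problem, whose statistical theory is well understood [11]. The closest algorithmic work is by Gao, Shan, Srinivas and Vijayaraghavan [12]. For an arbitrary distribution on $\mathbb R^n$, they find an ellipsoid whose volume is within $\exp(\tilde O(\sqrt n))$ of the best ball. They also show that the problem is much harder if the output must be a ball.

**Techniques.** Our training loop is the boosting argument behind regularity lemmas, multicalibration and outcome indistinguishability [13], [14], [15]. Using one predictor for many objectives follows omniprediction [16]. Truncated likelihood ratios were controlled by Hellinger distance in [17], and comparison with compound Poisson moments is a standard tool [18]. Recentering at candidate solutions, and trading moment order against outlier rate, are familiar from list-decodable estimation [19], [20]. Our main new step is to calibrate polynomial supermartingales that stop when the predictions along a password move away from those along a sampled password.

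## 2. Background

**Guessing Curves.** Passwords are drawn from an unknown distribution $\mathcal P$, about which we assume nothing. A model $M$ assigns probability $p^M(x)$ to a password $x$. We use the inclusive guessing number of [1],

$$G_M(x)=|\{y:p^M(y)\ge p^M(x)\}|,$$

with $G_M(x)=\infty$ if $p^M(x)=0$. We write $\lambda_{M,B}=\Pr_{x\leftarrow\mathcal P}[G_M(x)\le B]$.

**Model Families.** Pad passwords to length $n$ over an alphabet $\Sigma$ with $|\Sigma|\ge2$. Fix efficiently computable maps $c_i:\Sigma^{i-1}\to S$ into a finite set of contexts. A *context model* has the form

$$p^M(x)=\prod_{i=1}^n\theta_i\big(x_i\mid c_i(x_{<i})\big),$$

where the distributions $\theta_i(\cdot\mid s)$ are arbitrary. Its size is $m=n|S||\Sigma|$.

It is a *Markov model* if $c_i(x_{<i})$ is the state of a fixed deterministic automaton after reading $x_{<i}$. This includes character models of a given order with any smoothing. It is a *product model* if $|S|=1$. In both cases lexicographic tie-breaking is also covered, since it results from slightly perturbing the symbol weights and renormalizing.

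We also allow unknown dictionaries. A *product model of width $V$* has $n$ independent coordinates over a countable alphabet, each supported on at most $V$ symbols. For *PCFGs of width $V$*, as in [5], a fixed public rule identifies each password with a template and at most $n$ segments. The model chooses among at most $V$ templates and fills the chosen one using a product model of width $V$. For these two families $m=nV$, and the learner is not told the supports.

**The Trained Attack.** Our learners output a function $Q\ge0$ on passwords with $\sum_xQ(x)\le1$. With budget $B$, the attack guesses every $x$ with $Q(x)\ge1/B$. There are at most $B$ such passwords, and the success rate is

$$\lambda^Q_B=\Pr_{x\leftarrow\mathcal P}[Q(x)\ge1/B].$$

In each construction, $Q(x)$ is the probability of an encoding of $x$ under a next-symbol predictor. At most $B$ prefixes of each length have probability at least $1/B$. Depth-first search therefore lists the guesses using $O(nB)$ predictor calls.

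**Conventions.** Logarithms are natural, $0<\epsilon,\delta<1/3$, and $d$ is an even integer with $2\le d\le n$. Arithmetic on reals, including square roots, logarithms and rounding, has unit cost. A *degree-$d$ learner* uses

$$\big(m\log(1/\delta)/\epsilon\big)^{O(d)}$$

time and samples from $\mathcal P$, and succeeds with probability at least $1-\delta$. Its output can be evaluated within the same time bound.

## 3. Limitations of Existing Confidence Bounds

### 3.1. Bounds for a Single Model

**The Distribution.** Let $\Sigma=\{0,1\}$. One third of users choose independent bits that equal 1 with probability $0.99$. The others choose independent bits that equal 1 with probability $1/8$. The two groups have entropy about $0.081n$ and $0.544n$ bits.

**The Defender's Curve.** The maximum likelihood product model $M$ outputs 1 with probability about $0.41$, so it tries strings with few ones first. Its first $2^{n/2}$ guesses miss almost all of the first group. Any $2^{n/2}$ guesses miss almost all of the second. Thus $\lambda_{M,B}=o(1)$ at $B=2^{n/2}$.

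**The Attacker's Curve.** The product model with parameter $0.99$ cracks a $1/3-o(1)$ fraction of passwords in $2^{n/10}$ guesses. Even exact knowledge of the defender's curve would miss this attack. So would a search for repeated passwords in a sample of polynomial size.

### 3.2. Bounds for All Attackers

Let $\mathcal P_0$ be uniform on $\Sigma^n$. Let $\mathcal P_1$ be uniform on a list of $B=100N^2$ independent random strings. Samples of size $N$ from the two can be coupled to agree unless a list index repeats, which has probability at most $1/200$.

An attacker can crack all of $\mathcal P_1$ in $B$ guesses, but only a $B/|\Sigma|^n$ fraction of $\mathcal P_0$. Useful bounds at large budgets must therefore restrict the attacker or the distribution.

## 4. Theoretical Bounds on Password Probabilities

If we could take $Q=\mathcal P$, Markov's inequality would give $\Pr[p^M(x)>Q(x)/\epsilon]\le\epsilon$ for every $M$. We cannot learn $\mathcal P$. We instead train $Q$ until a proof of a similar inequality becomes valid for it.

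### 4.1. A Bound for All Context Models

**Theorem 1.** *There is a degree-$d$ learner whose output satisfies*

$$\Pr_{x\leftarrow\mathcal P}\big[p^M(x)>e^KQ(x)\big]\le\epsilon\tag{1}$$

*for every context model $M$, where $K=O(\sqrt{dn}\,\epsilon^{-1/d})$.*

The proof is in Appendix A.3. We bound $\log(p^M(x)/Q(x))$ by $U_n-A_n$. Here $A_n$ is the total squared Hellinger distance between the predictions of $M$ and $Q$ along $x$, and $U_i$ would be a martingale if $x$ were drawn from $Q$.

A polynomial supermartingale bounds the $d$th moment of $U_n$. For all $M$, these polynomials lie in the span of the same $m^{O(d)}$ statistics. Calibrating $Q$ on those statistics transfers all the moment bounds to the real data.

### 4.2. A Tighter Bound for Product Models

The $\sqrt n$ in Theorem 1 comes from passwords on which $M$ and $Q$ disagree strongly. We would like to stop the martingale once $A_i$ is large, but that rule depends on the unknown $M$.

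For product models there is a substitute. If many passwords have prediction sequences close to the parameters of $M$, then a random sample contains one of them, which we call an *anchor*. By the triangle inequality, we can measure distance from the anchor instead of from $M$. Polynomially many stopping rules then serve all models.

**Theorem 2.** *There is a degree-$d$ learner whose output satisfies (1) for every product model on $\Sigma^n$, with $K=O(d\,\epsilon^{-2/d})$.*

The proof is in Appendix A.4.

## 5. Theoretical Bounds on the Best Guessing Curve

### 5.1. From Guessing Numbers to Probabilities

A guessing number can be exponentially smaller than $1/p^M(x)$, so (1) alone does not bound a guessing curve. We need another model that gives each of the first $B$ guesses probability close to $1/B$ or more.

Let $X_1,\dots,X_k$ be nonempty sets of size at most $V$. Give each $X_j$ weights $w_j\ge0$ with minimum $0$, and put $w(x)=\sum_jw_j(x_j)$. For $\beta\in[0,\infty]$, with $\infty\cdot0=0$, define

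$$Z_j(\beta)=\sum_{a\in X_j}e^{-\beta w_j(a)},\qquad \mu_{j,\beta}(a)=\frac{e^{-\beta w_j(a)}}{Z_j(\beta)}.$$

Let $Z=\prod_jZ_j$ and $\mu_\beta=\prod_j\mu_{j,\beta}$. Call a grid $0=\beta_0<\dots<\beta_r=\infty$ *fine* if $Z(\beta_t)\le eZ(\beta_{t+1})$ for all $t<r$.

Each $Z_j$ is continuous and nonincreasing, with values in $[1,|X_j|]$. Hence a fine grid exists with $r\le1+\sum_j\log|X_j|$, and it remains fine if some of the sets are removed.

**Theorem 3.** *Fix a fine grid. If $T\ge0$ and at most $B$ strings satisfy $w(x)\le T$, then for some $t<r$ all these strings satisfy*

$$\mu_{\beta_t}(x)\ge\frac1{44\,k^2r^2VB}.$$

The proof, in Appendix B.1, lowers the temperature one coordinate at a time and examines a step at which the weight crosses $T$. The learner never needs to find $\beta_t$, since the bounds of Section 4 hold for all models simultaneously.

### 5.2. Bounds for Product Models, PCFGs and Markov Models

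**Theorem 4.** *Let $\mathcal F$ be the product models of width $V$, or the PCFGs of width $V$. There is a degree-$d$ learner whose output satisfies*

$$\lambda_{M,B}\le\lambda^Q_{\Gamma B}+\epsilon\qquad\text{for all }M\in\mathcal F\text{ and }B\ge1,\tag{2}$$

*where $\Gamma=(nV)^{O(1)}\exp\big(O(d\,\epsilon^{-2/d})\big)$.*

With $d=2$, training takes fully polynomial time and $\Gamma=(nV)^{O(1)}e^{O(1/\epsilon)}$. With $d=2\lceil\log(1/\epsilon)\rceil\le n$, we get $\Gamma=(nV/\epsilon)^{O(1)}$.

For a Markov model, we split the password into about $\sqrt n$ blocks and announce the final state of each block in advance. Given these states the blocks are independent, so Theorem 3 applies.

**Theorem 5.** *Let $\mathcal F$ be the Markov models on a given automaton. There is a degree-$d$ learner whose output satisfies (2) with*

$$\log\Gamma=O\Big(\sqrt n\,\big(\log m+\sqrt d\,(m/\epsilon)^{2/d}\big)\Big).$$

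If $m$ and $1/\epsilon$ are polynomial in $n$, a large constant $d$ gives $\Gamma\le\exp(n^{1/2+\gamma})$ for all large $n$, in polynomial time. In particular, $\Gamma=B^{o(1)}$ at exponential budgets. Theorems 4 and 5 are proved in Appendices B.2 and B.3.

### 5.3. Confidence Bounds

Let $D$ be a fresh sample from $\mathcal P$, and let $\lambda^Q_{B,D}$ be the fraction of $D$ with $Q(x)\ge1/B$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] says that an empirical distribution function is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2|D|\epsilon^2}$. Applying it to $-Q(x)$ gives the following.

**Corollary 6.** *In the setting of Theorem 4 or 5, with probability at least $1-\delta-2e^{-2|D|\epsilon^2}$, every $B\ge1$ satisfies*

$$\sup_{M\in\mathcal F}\lambda_{M,B}\le\lambda^Q_{\Gamma B,D}+2\epsilon\qquad\text{and}\qquad\lambda^Q_B\ge\lambda^Q_{B,D}-\epsilon.$$

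No guessing numbers need to be estimated. To evaluate a policy, compute the lower bound on data collected without it and the upper bound on data collected with it. If the upper bound is smaller, no retraining within $\mathcal F$ can restore the attacker's earlier success rate.

### 5.4. Perfect Knowledge and Neural Attackers

**Perfect Knowledge.** Suppose $\mathcal P$ is a mixture of $t$ context models or of $t$ product models. Run the learner of Theorem 1 or 2, respectively, with accuracy $\epsilon/t$. Then $\mathcal P(x)\le e^KQ(x)$ outside a set of mass $\epsilon$. Among any $B$ guesses, those with $\mathcal P(x)<\epsilon/B$ have total mass at most $\epsilon$. So every attacker with budget $B$ succeeds with probability at most $\lambda^Q_{e^KB/\epsilon}+2\epsilon$.

**Retrained Output Layers.** Let $\phi(x_{<i},a)\in[-1,1]^h$ be features computed by a fixed network, whose evaluations we count as single steps. Put $m=n|\Sigma|h$. Consider models whose next-symbol probabilities are proportional to $e^{\langle\theta,\phi(x_{<i},a)\rangle}$, where $\|\theta\|_1\le m$ and all logits lie in $[-\Lambda,\Lambda]$.

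**Theorem 7.** *There is a degree-$d$ learner whose output satisfies (1) for all these models, with $K=O\big((\Lambda+\log m)\sqrt{dn}\,\epsilon^{-1/d}\big)$. An attacker who samples $B$ guesses from any of them succeeds with probability at most $\lambda^Q_{e^KB/\epsilon}+2\epsilon$.*

The proof is in Appendix B.4. We do not obtain this bound for neural attackers who enumerate guesses in order of probability.

## 6. Application to Confidence Sets

After discretization, a Euclidean ball is the set of most probable strings of a product model. Theorem 4 therefore applies to the problem studied in [12].

**Corollary 8.** *Given $\lambda$, $\epsilon$ and samples from any distribution on $\mathbb R^n$, $n\ge2$, one can find in time $\mathrm{poly}(n,1/\epsilon)$, with probability $0.99$, a set of mass at least $\lambda-\epsilon$. Its volume is at most $n^{O(1)}e^{O(1/\epsilon)}$ times that of any ball of mass at least $\lambda$.*

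The proof is in Appendix C. Membership in the set can be tested in polynomial time. Unlike the ellipsoid of [12], it need not be convex.

## 7. Conclusion

Confidence bounds on guessing curves can cover an entire family of attackers, with no assumption on how users choose passwords. For fixed accuracy, the cost is a polynomial factor in the budget for product models and PCFGs, and a subexponential factor for Markov models. We do not know whether the Markov factor can be made polynomial. Finding a version with practical constants also remains open.

## Appendix A. Complete Proofs of Bounds on Password Probabilities

### A.1. Training the Predictor

Obtain $\tilde{\mathcal P}$ from $\mathcal P$ by independently replacing each symbol, with probability $1/(2n)$, by a uniform symbol. Then $\mathcal P(x)\le2\tilde{\mathcal P}(x)$ for all $x$. In this appendix, probabilities and expectations over $x$ refer to $\tilde{\mathcal P}$, so it suffices to prove (1) with $\epsilon/2$ on the right.

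The next-symbol distributions $\tilde{\mathcal P}_i$ lie in the convex set $\Delta$ of distributions whose entries are all at least $1/(2n|\Sigma|)$. A *predictor* consists of maps $Q_i:\Sigma^{i-1}\to\Delta$ and defines $Q(x)=\prod_iQ_i(x_i\mid x_{<i})$. We omit the prefix when it is clear. For a function $f$ of $x_{\le i}$, put

$$\mathbb E_if=\sum_aQ_i(a\mid x_{<i})\,f(x_{<i}a).$$

A *statistic of step $i$* takes values in $[-1,1]$ and is computed by a given efficient program from $x_{\le i}$ and the predictions $Q_1,\dots,Q_i$ along $x$. Its *defect* is $\mathbb E[f-\mathbb E_if]$.

**Lemma 1.** *Suppose a randomized procedure takes a predictor and returns at most $H$ statistics. We can find a predictor using at most $I=1+8n|\Sigma|/\eta^2$ calls, the last made on that predictor, such that with probability $1-\delta$ all statistics from the last call have defect at most $\eta$ in absolute value. The remaining cost is polynomial in $I$, $H$, $\log(1/\delta)$ and the cost of the statistics' programs.*

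*Proof.* Start with uniform predictions. In each round, call the procedure and estimate all defects to within $\eta/4$ on fresh samples. By Hoeffding's inequality, $O(\eta^{-2}\log(HI/\delta))$ samples per round suffice. Stop if all estimates are at most $3\eta/4$ in absolute value.

Otherwise we have found a statistic $f$, of some step $i$, whose defect is at least $\eta/2$ after a possible change of sign. Put $\alpha=\eta/(2|\Sigma|)$. Replace $Q_i(\cdot\mid x_{<i})$ by the Euclidean projection of

$$Q_i(\cdot\mid x_{<i})+\alpha f(x_{<i}\,\cdot)$$

onto $\Delta$. Here $f$ uses the old predictor, and the other maps $Q_j$ are unchanged.

The potential $\sum_i\mathbb E\|\tilde{\mathcal P}_i-Q_i\|_2^2$ starts at $2n$ or less. Projection cannot increase the distance to a point of $\Delta$, so each update lowers the potential by at least $\alpha\eta-\alpha^2|\Sigma|=\eta^2/(4|\Sigma|)$. This bounds the number of rounds.

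To evaluate the predictor along a string, replay the updates in order while storing the current predictions along that string. Each update uses only these stored predictions, so evaluation takes polynomial time. ∎

We apply Lemma 1 to all products of at most $d$ members of a family of *basic statistics*, allowing repetition. Each product is tested at every step no earlier than the steps of its factors. We call the resulting predictor *$\eta$-calibrated*.

### A.2. Transferring Moment Bounds

**Lemma 2.** *Let $Q$ be $\eta$-calibrated. Given functions $u_i(x_{\le i})$ and $v_i(x_{<i})\ge0$, put*

$$U_i=\sum_{l\le i}(u_l-\mathbb E_lu_l),\qquad A_i=\sum_{l\le i}v_l.$$

*Suppose that $R\ge d$, $W\ge1$, and:*

1. *$\mathbb E_i|u_i|^j\le2^jj!\,v_i$ for every prefix and every even $j\ge2$;*
2. *$A_n\le R$ for every string;*
3. *each $U_i$ and $A_i$ is a linear combination of basic statistics of steps at most $i$, with coefficients of total absolute value at most $W$.*

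*There is an absolute constant $C$ such that $\eta\le n^{-1}(d(R+W))^{-Cd}$ implies*

$$\mathbb E\,U_n^d\le2(64dR)^{d/2}.$$

*Proof.* Let $Y_t$ be a compound Poisson process of rate 1 whose jumps have density $e^{-|y|/4}/8$. Its $j$th cumulant is $4^jj!\,t$ for even $j\ge2$ and zero for odd $j$. Moments are polynomials in the cumulants with nonnegative coefficients. Hence $\mathbb EY_t^j\ge4^jj!\,t$ for even $j\ge2$, and

$$F(y,t):=\mathbb E(y+Y_t)^d$$

is a polynomial of total degree at most $d$ with nonnegative coefficients.

For $t\ge d$, take $z=\sqrt{d/t}/8$. Then

$$\mathbb Ee^{\pm zY_t}=\exp\Big(\frac{16tz^2}{1-16z^2}\Big)\le e^{d/3}.$$

Since $y^d\le(d/(ez))^d(e^{zy}+e^{-zy})$, we obtain

$$F(0,t)\le2e^{-2d/3}(64dt)^{d/2}\le(64dt)^{d/2}.\tag{3}$$

Define $\Phi_i=F(U_i,R-A_i)$. We claim that $\mathbb E_i\Phi_i\le\Phi_{i-1}$ for every prefix $x_{<i}$. The prefix determines $A_i$, and hence the polynomial $f(y)=F(y,R-A_i)$. All even derivatives of $f$ are nonnegative, so in particular $f$ is convex.

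Let $u,u'$ be independent copies of $u_i$ with the next symbol drawn from $Q_i$. Their difference is symmetric. By condition 1, for even $j\ge2$,

$$\mathbb E(u-u')^j\le2^j\,\mathbb E|u|^j\le4^jj!\,v_i\le\mathbb EY_{v_i}^j.$$

Jensen's inequality, followed by a termwise comparison of Taylor expansions at $U_{i-1}$, gives

$$\mathbb E_i\Phi_i\le\mathbb Ef(U_{i-1}+u-u')\le\mathbb Ef(U_{i-1}+Y_{v_i})=\Phi_{i-1}.$$

The last equality holds because $Y$ has stationary independent increments. This proves the claim.

By condition 3, $\Phi_i$ is a linear combination of products of at most $d$ basic statistics. Its coefficients have total absolute value at most

$$F(W,R+W)\le2^d\big(W^d+(64d(R+W))^{d/2}\big),$$

which is at most $1/(n\eta)$ if $C$ is large enough. Calibration therefore gives

$$\mathbb E\Phi_i\le\mathbb E[\mathbb E_i\Phi_i]+1/n\le\mathbb E\Phi_{i-1}+1/n.$$

Finally, $\Phi_n\ge U_n^d$ by Jensen's inequality. Summing over $i$ and using (3) yields $\mathbb EU_n^d\le(64dR)^{d/2}+1$. ∎

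### A.3. Complete Proof of Theorem 1

**Rounding.** For each distribution $\theta$ in the model, the integers $\lceil n|\Sigma|\theta(a)\rceil$ sum to at most $(n+1)|\Sigma|$. Increase them to reach that sum, and normalize. This reduces no password probability by more than a factor $(1+1/n)^n\le e$. At the cost of adding 1 to $K$, we may thus assume that all parameters are multiples of $1/((n+1)|\Sigma|)$. There are at most $2m+1$ such values.

**The Likelihood Ratio.** Define $\psi(\rho)=\log\rho$ for $\rho\ge1$ and $\psi(\rho)=2(\sqrt\rho-1)$ for $0\le\rho<1$. Then

$$\log\rho\le\psi(\rho)\le2(\sqrt\rho-1),\qquad|\psi(\rho)|^j\le2^jj!\,(\sqrt\rho-1)^2\quad(j\ge2).\tag{4}$$

The last inequality is immediate for $\rho<1$. For $\rho\ge1$, put $y=\log\sqrt\rho$ and use $(e^y-1)^2=\sum_{j\ge2}(2^j-2)y^j/j!$.

Write $\theta_i$ for the prediction of $M$ at step $i$ along $x$, and set

$$u_i=\psi\Big(\frac{\theta_i(x_i)}{Q_i(x_i)}\Big),\qquad v_i=\sum_a\Big(\sqrt{\theta_i(a)}-\sqrt{Q_i(a)}\Big)^2\le2.$$

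By (4), condition 1 of Lemma 2 holds, and $\mathbb E_iu_i\le2\sum_a\sqrt{\theta_i(a)Q_i(a)}-2=-v_i$. Hence

$$\log\frac{p^M(x)}{Q(x)}\le\sum_iu_i\le U_n-A_n.\tag{5}$$

**Basic Statistics.** Let $L=2+\log(2n|\Sigma|)$. For each step $i$, context $s$, symbol $a$ and rounded value $p$, take the two statistics

$$\mathbf 1[c_i=s]\,\big(\mathbf 1[x_i=a]-Q_i(a)\big)\,\frac{\psi(p/Q_i(a))}L,\qquad\mathbf 1[c_i=s]\,\big(\sqrt p-\sqrt{Q_i(a)}\big)^2.\tag{6}$$

There are $O(m^2)$ of them, and they do not depend on $M$. Choosing $p=\theta_i(a\mid s)$ and summing shows that condition 3 holds with $W=mL$. Condition 2 holds with $R=2n$.

Train using Lemma 1 with the accuracy $\eta=m^{-O(d)}$ required by Lemma 2. For every rounded $M$ and every $K_0>0$, (5) and Markov's inequality give

$$\Pr\big[p^M(x)>e^{K_0}Q(x)\big]\le2(128dn)^{d/2}K_0^{-d}.$$

This equals $\epsilon/2$ when $K_0=\sqrt{128dn}\,(4/\epsilon)^{1/d}$. Take $K=K_0+1$. ∎

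### A.4. Complete Proof of Theorem 2

Keep the rounding and notation of Appendix A.3. Let $q(x)\in\mathbb R^{n|\Sigma|}$ have entries $\sqrt{Q_i(a\mid x_{<i})}$, and let $q_{\le i}(x)$ be its part for steps at most $i$. For a product model the vector $\sqrt\theta$ does not depend on $x$, and

$$A_n(x)=\|q(x)-\sqrt\theta\|^2.$$

Put $K_0=2304\,d\,(16/\epsilon)^{2/d}$. The *radii* are $K_0,2K_0,4K_0,\dots$, ending with the first that is at least $2n$.

**Step 1: Anchors.** In each round of Lemma 1, draw $J$ fresh anchors from $\tilde{\mathcal P}$. For each anchor $z$ and radius $R$, store the current vector $q(z)$ as a constant and define

$$g_i(x)=\mathbf 1\big[\|q_{\le i}(x)-q_{\le i}(z)\|^2\le4R\big].$$

This indicator depends only on $x_{<i}$ and is nonincreasing in $i$. The basic statistics are those of (6) multiplied by $g_i$, for all anchors and radii.

Choose $\eta=(m/\epsilon)^{-O(d)}$ small enough for Lemma 2 with $W=mL$ and with nine times the largest radius in place of $R$. Neither $\eta$ nor the round bound $I$ depends on $J$.

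There are at most $(2m+1)^m$ rounded models and $O(\log n)$ radii. In each round the anchors are independent of the current predictor. Take $J=O((m\log m+\log(I/\delta))/\epsilon)$. By a union bound, with probability $1-\delta$ the following holds in every round, for every rounded model and every radius:

$$\Pr[A_n(x)\le R]\ge\epsilon/4\quad\Longrightarrow\quad A_n(z)\le R\text{ for some anchor }z.\tag{7}$$

**Step 2: A Single Radius.** Consider the final round. Fix a rounded model and a radius $R$ for which some anchor $z$ has $A_n(z)\le R$. We apply Lemma 2 to $g_iu_i$ and $g_iv_i$. Conditions 1 and 3 hold as before.

For condition 2, let $\tau$ be the last step with $g_\tau=1$, or $0$ if there is none. By the triangle inequality through $q_{\le\tau}(z)$,

$$\sum_ig_iv_i=\|q_{\le\tau}(x)-\sqrt{\theta}_{\le\tau}\|^2\le(2\sqrt R+\sqrt R)^2=9R.$$

Moreover, if $A_n(x)\le R$ then $\|q(x)-q(z)\|\le2\sqrt R$. In that case every $g_i(x)$ equals 1, so the stopped sum equals $U_n$. Lemma 2 and Markov's inequality now give

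$$\Pr[A_n\le R,\ U_n>R/2]\le\frac{2(576dR)^{d/2}}{(R/2)^d}=2\Big(\frac{2304\,d}R\Big)^{d/2}.\tag{8}$$

**Step 3: All Radii.** Suppose $p^M(x)>e^{K_0}Q(x)$, and let $R$ be the least radius with $A_n(x)\le R$. By (5), $U_n>K_0+A_n\ge R/2$. So $x$ belongs to the event in (8) for this $R$.

For radii with no suitable anchor, the events $\{A_n\le R\}$ are nested. By (7), their union has probability less than $\epsilon/4$. For the other radii, the bounds (8) sum to at most

$$\frac\epsilon8\sum_{j\ge0}2^{-jd/2}\le\frac\epsilon4.$$

The total is at most $\epsilon/2$. Take $K=K_0+1$ and rescale $\delta$. ∎

## Appendix B. Complete Proofs of Bounds on Guessing Curves

### B.1. Complete Proof of Theorem 3

If the uniform distribution $\mu_0$ gives $\{w\le T\}$ mass at least $1/2$, then $\mu_0(x)\ge1/(2B)$ and we take $t=0$.

Otherwise, draw a string from $\mu_0$. For $t=0,\dots,r-1$, and within each $t$ for $j=1,\dots,k$, resample coordinate $j$ from $\mu_{j,\beta_{t+1}}$. The final weight is $0$. Hence some fixed step $(t,j)$ takes the weight from above $T$ to at most $T$ with probability at least $1/(2kr)$. Put $\beta=\beta_t$.

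Just before this step, coordinate $j$ has law $\mu_{j,\beta}$. Let $\nu$ be the law of the remaining coordinates $y$. Since the weights are nonnegative,

$$\mu_{l,\beta_{t+1}}(a)\le\mu_{l,\beta}(a)\,\frac{Z_l(\beta_t)}{Z_l(\beta_{t+1})}.$$

These ratios of partition functions are at least 1 and have product at most $e$. Thus $\nu(y)\le e\prod_{l\ne j}\mu_{l,\beta}(y_l)$.

Call $a\in X_j$ *common* if $\mu_{j,\beta}(a)\ge1/(4krV)$. The old symbol fails to be common with probability at most $1/(4kr)$. Let $\mathcal Y$ consist of those $y$ for which

$$w(y,a')\le T<w(y,a)$$

for some $a'$ and some common $a$. Then $\nu(\mathcal Y)\ge1/(4kr)$, and the first inequality shows that $|\mathcal Y|\le B$. The second shows that each $y\in\mathcal Y$ satisfies

$$\nu(y)\le4ekrV\,\mu_\beta(y,a)\le4ekrV\,e^{-\beta T}/Z(\beta).$$

Summing over $\mathcal Y$ gives $e^{-\beta T}/Z(\beta)\ge1/(16e\,k^2r^2VB)$. Every string of weight at most $T$ has at least this probability under $\mu_\beta$, and $16e<44$. ∎

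### B.2. Complete Proof of Theorem 4

**Product Models.** At most $nm/\epsilon$ pairs $(i,a)$ satisfy $\Pr_{\mathcal P}[x_i=a]\ge\epsilon/m$. With probability $1-\delta$, all of them occur in a sample of size $O((m/\epsilon)\log(m/(\epsilon\delta)))$. At each position, merge the unseen symbols into one dummy symbol and relabel, so that all positions share an alphabet of polynomial size. Apply Theorem 2 to the resulting distribution. Set $Q(x)=0$ if $x$ contains an unseen symbol.

Fix $M$ and $B$. The supports of $M$ contain at most $m$ pairs $(i,a)$. So the passwords that have positive probability under $M$ and contain an unseen symbol have total $\mathcal P$-mass at most $\epsilon$.

Let $X_i$ be the set of seen symbols in the support of $\theta_i$. We may assume that some string of $\prod_iX_i$ has $G_M(x)\le B$, since otherwise $\lambda_{M,B}\le\epsilon$. Give $X_i$ the weights $-\log\theta_i$, shifted to have minimum $0$. The strings in $\prod_iX_i$ with $G_M(x)\le B$ then form a set $\{w\le T\}$ of size at most $B$.

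By Theorem 3, a single product model $\mu$ gives each of them probability at least $1/(44n^2r^2VB)$, where $r\le1+n\log V$. By Theorem 2, $Q\ge e^{-K}\mu$ outside a set of mass $\epsilon$. This proves (2) with error $2\epsilon$ and $\Gamma=44n^2r^2Ve^K$.

**PCFGs.** Estimate template frequencies so as to keep every template of mass at least $\epsilon/V$ and none of mass below $\epsilon/(2V)$. At most $2V/\epsilon$ templates are kept. For each, run the product learner on the conditional distribution, padding to $n$ segments and using failure probability $\delta\epsilon/(2V)$. Conditional samples are obtained by rejection. Let $Q$ be the uniform mixture of the outputs, or zero if no template is kept.

The templates of $M$ that were not kept have total mass at most $\epsilon$. Within a kept template, $G_M(x)$ is at least the guessing number of $x$ under that template's product model. Averaging the product bound over templates proves (2) with error $3\epsilon$ and an extra factor $2V/\epsilon$ in $\Gamma$.

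Since $\log(1/\epsilon)\le d\,\epsilon^{-2/d}$, this factor fits the stated bound. Rescale $\epsilon$ and $\delta$. ∎

### B.3. Complete Proof of Theorem 5

**Step 1: Encoding.** Split the positions into $k\le\lceil\sqrt n\rceil$ blocks of length at most $\ell=\lceil\sqrt n\rceil$. Form $\hat x$ from $x$ by inserting, before each block, the state that the automaton reaches at the end of that block. This injective encoding has length $n+k$ over the alphabet $\Sigma\sqcup S$, and it does not depend on $M$.

At a letter position, let the context be the current state together with the announced state. Use a fixed context at other positions and on malformed prefixes. Apply Theorem 1 to the law of $\hat x$ with accuracy $\epsilon/m^2$. This gives a predictor $\hat Q$ with

$$K=O\big(\sqrt{dn}\,(m/\epsilon)^{2/d}\big).$$

Set $Q(x)=\hat Q(\hat x)$.

**Step 2: Tempered Models.** Fix $M$. Let $X_{j,s,s'}$ be the set of words for block $j$ that lead from state $s$ to state $s'$ and have positive probability under $M$. Weight them by negative log probability, shifted to have minimum $0$. Choose one fine grid for the family of all nonempty sets $X_{j,s,s'}$. We can take $r\le1+n|S|^2\log|\Sigma|\le m^2$.

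For $t<r$, define a model $M_t$ on encoded strings. At each block it announces a uniform state $s'$. It then draws the block from the distribution on $X_{j,s,s'}$ tempered at $\beta_t$, where $s$ is the current state.

This is a context model. Indeed, at position $i$ and state $s_i$, a letter $a$ with $\theta_i(a\mid s_i)>0$ has probability proportional to $\theta_i(a\mid s_i)^{\beta_t}$ times the total tempered weight of the completions leading to $s'$. This depends only on $i$, $s_i$ and $s'$. If no completion exists, choose the prediction arbitrarily.

**Step 3: Comparison.** Suppose $G_M(x)\le B$. The strings of positive probability that have the same block boundary states as $x$ form a product of $k$ sets $X_{j,s,s'}$, and our grid is fine for these sets. At most $B$ of these strings have weight at most that of $x$. By Theorem 3, some $t<r$ satisfies

$$p^{M_t}(\hat x)\ge\frac1{44\,k^2r^2\,|\Sigma|^\ell\,|S|^k\,B}.$$

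By a union bound, outside a set of mass $\epsilon$ we have $Q(x)\ge e^{-K}p^{M_t}(\hat x)$ for all $t<r$. Thus (2) holds with $\Gamma=44k^2m^4|\Sigma|^\ell|S|^ke^K$. ∎

### B.4. Complete Proof of Theorem 7

Use the smoothed distribution of Appendix A. Let $L=\Lambda+\log(2n|\Sigma|)$, and set

$$u_i=\frac{\langle\theta,\phi(x_{<i},x_i)\rangle-\log Q_i(x_i)}L,\qquad v_i=1.$$

Since $|u_i|\le1$, conditions 1 and 2 of Lemma 2 hold with $R=n$.

The basic statistics are the constant 1 and the functions $f-\mathbb E_if$, where $f$ is a coordinate of $\phi$ or is $\log Q_i(x_i)$, scaled into $[-1,1]$. Condition 3 then holds with $W=m^{O(1)}$.

The softmax normalizer depends only on the prefix, so it cancels on centering. Writing $p_i^M$ for the model's prediction at step $i$, we get

$$\log\frac{p^M(x)}{Q(x)}=LU_n-\sum_i\mathrm{KL}(Q_i\,\|\,p_i^M)\le LU_n.$$

Lemmas 1 and 2 and Markov's inequality give (1).

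Sampling $B$ guesses finds $x$ with probability at most $Bp^M(x)$. The attacker's success probability is therefore at most $\Pr_{\mathcal P}[p^M(x)\ge\epsilon/B]+\epsilon$, and (1) completes the proof. ∎

## Appendix C. Complete Proof of Corollary 8

We obtain mass $\lambda-5\epsilon$ and then rescale $\epsilon$, so assume $\lambda>5\epsilon$. Balls have VC dimension $n+1$. Thus, with high probability, a sample of polynomial size estimates the mass of every ball to within $\epsilon$.

Let $b$ be the least radius at which a closed ball centered at a sample point contains a $\lambda-\epsilon$ fraction of the sample. This ball has mass at least $\lambda-2\epsilon$. If $b=0$, output it.

Otherwise, consider any ball of mass at least $\lambda$, with radius $\rho^*$. It contains at least a $\lambda-\epsilon$ fraction of the sample, so $b\le2\rho^*$. Hence some ball $\mathcal C$ of radius $\rho=\min(b,\rho^*)\in[b/2,b]$ has mass at least $\lambda-2\epsilon$. Let $c$ be its center.

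Tile $\mathbb R^n$ with cubes of side $b/n^{3/2}$, whose diameter is at most $2\rho/n$. Consider the cubes whose centers lie within $\rho(1+1/n)$ of $c$, and let $B$ be their number. They cover $\mathcal C$ and lie in the concentric ball of radius $\rho(1+2/n)$. Their total volume is therefore at most $e^2\,\mathrm{vol}(\mathcal C)$.

These cubes are exactly the $B$ most probable outcomes of a product model of width $O(n^{3/2})$. Its $i$th coordinate gives probability proportional to $e^{-(y-c_i)^2}$ to each grid value $y$ within $2b$ of $c_i$.

Apply Theorem 4 with $d=2$ to the distribution of the cube containing a sample. This gives $\lambda^Q_{\Gamma B}\ge\lambda-3\epsilon$. On a fresh sample $D$, find the least $B'$ with $\lambda^Q_{B',D}\ge\lambda-4\epsilon$, and output the union of the cubes with $Q\ge1/B'$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $B'\le\Gamma B$ and the output has mass at least $\lambda-5\epsilon$. Its volume is at most $e^2\Gamma\,\mathrm{vol}(\mathcal C)$, where $\Gamma=n^{O(1)}e^{O(1/\epsilon)}$ and $\rho\le\rho^*$. ∎
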